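\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{A Short Proof of Best-of-Both-Worlds Guarantees\\ for Online CMDPs without Slater's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

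\begin{document}
\maketitle

\begin{abstract}\noindent
\citet{source} showed that a single learner for episodic \emph{constrained Markov decision processes} can cope with stochastic and adversarial constraints, even if no policy is strictly feasible. With stochastic constraints, its regret, violation and positive violation are $\tO(\sqrt T)$. With adversarial ones, so are its violation and its $\alpha$-regret against the unconstrained optimum. We give a short, self-contained proof of this theorem, under the same assumptions and with slightly better bounds. The proof comes from changing the cost estimator: we predict the smallest mean that is consistent with all past confidence intervals and, if there is none, we repeat the last observation. One deterministic inequality about a sequence of real numbers then yields all three violation bounds. In an appendix we also recover the theorem for the original estimator, truncated to the range of the costs.
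\end{abstract}

\section{Introduction}

In a constrained Markov decision process (CMDP)~\citep{altman}, an agent collects rewards while keeping several cumulative costs below zero. In the online version, the agent does not know the transitions, plays $T$ episodes, and sees rewards and costs only along its own trajectories. Its performance is measured by regret and by constraint violation.

What can be achieved depends on how the costs are generated. For \emph{stochastic} costs, both measures can be $\tO(\sqrt T)$, even with adversarial rewards~\citep{hard}. For \emph{adversarial} costs they cannot both be sublinear~\citep{mannor}, so one competes with a fraction $\alpha$ of the optimum. A \emph{best-of-both-worlds} algorithm meets both goals without being told the regime. The first such algorithms for CMDPs were primal-dual, and their $\sqrt T$ rates required Slater's condition~\citep{stradi24,policy}.

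\citet{source} removed that condition with an algorithm called \texttt{WC-OPS}, which extends the bandit method of \citet{bernasconi}. It runs mirror descent over an estimated feasible set, and it estimates costs by weighted means whose learning rates grow with the violation suffered so far. The estimates thus depend on the violation, which depends in turn on the estimates. Most of the analysis in both papers is spent on this loop. We know of no later proof that avoids it. Further literature is discussed in Appendix~\ref{app:related}.

\subsection{Original Contributions}

We prove the guarantees of \citet[Theorems 4.3, 4.4 and 4.6]{source} with an estimator that has no such loop. Each state-action pair looks only at its own cost observations. All we need about the estimator is Proposition~\ref{prop:scalar}, whose proof takes a few lines and involves neither probability nor MDPs. It replaces four parts of the earlier proof:
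\begin{itemize}
\item the violation bound on every time interval, with summation by parts against the learning rates;
\item the argument by contradiction on excursions of the violation above a threshold;
\item the induction showing that stochastic costs never trigger the adaptive rates;
\item the separate treatment of positive violation through sums of bonuses.
\end{itemize}
The rest is a standard analysis of mirror descent with unknown transitions. We prove it in full, assuming only the Azuma--Hoeffding inequality, the Pythagorean inequality for relative entropy, and the linear description of occupancy measures.

Our main proof concerns \texttt{WC-OPS} with its cost estimator replaced. Appendix~\ref{app:original}, which the main proof does not use, derives the stated bounds for the original weighted estimator as well, under three conventions listed there. Table~\ref{tab} compares the results in terms of
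\[
W:=|X|^2\sqrt{2T|A|\ln\tfrac{T|X|^2|A|}{\delta}},\qquad
U_t:=L|X|\sqrt{2t|A|\ln\tfrac{2mT|X||A|}{\delta}},
\]
and of $U'_t\ge U_t$, which is $U_t$ with $T^2$ in place of $T$.

\begin{table}[h]
\centering
\caption{High-probability bounds. Our failure probabilities are at most $9\delta$; the earlier ones range from $16\delta$ to $30\delta$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
& \citet{source} & Algorithm~\ref{alg} & \texttt{WC-OPS}, Appendix~\ref{app:original}\\
\midrule
$R_T$ (stochastic), $\alpha\text{-}R_T$ (adversarial) & $14\,L\,W$ & $12\,W$ & $12\,W$\\
$V_t$ (both settings) & $61\,U'_t$ & $14\,U_t$ & $57\,U'_t$\\
$\cV_t$ (stochastic) & $18\,U_t$ & $14\,U_t$ & $12\,U_t$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

The model, baselines and metrics are those of \citet{source}.

\subsection{Constrained Markov Decision Processes}

The finite state space $X$ is split into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, so $|X|\ge L+1\ge2$. The action set $A$ is finite, and an unknown transition function $P$ leads from each layer to the next. We write $z=(x,a)$ for an element of $Z:=(X\setminus X_L)\times A$.

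Before episode $t\in[T]$, an adversary who may react to the past picks rewards $r_t\in[0,1]^Z$. The costs $g_{t,1},\dots,g_{t,m}\in[-1,1]^Z$ are picked in the same way in the \emph{adversarial setting}. In the \emph{stochastic setting} they are drawn from a fixed distribution with means $\bar g_1,\dots,\bar g_m$, independently of the past. The learner follows a policy $\pi_t$ from $x_0$ to $x_L$ and observes rewards and costs at the $L$ pairs it visits. Let $\I_t\in\{0,1\}^Z$ indicate these pairs, and let $N_t:=\sum_{\tau\le t}\I_\tau$.

The \emph{occupancy measure} $q^{P',\pi}(x,a,x')$ is the probability that $\pi$ traverses $(x,a,x')$ under transitions $P'$. Its marginals are denoted by $q(x,a)$ and $q(x)$. Inner products and norms always refer to the marginal on $Z$, which has total mass $L$. An occupancy measure $q$ determines the policy $\pi^q(a|x)=q(x,a)/q(x)$, taken uniform if $q(x)=0$. Let $\Delta(M)$ be the polytope of occupancy measures under $P$, and let $q_t:=q^{P,\pi_t}$. If $\E_t$ conditions on the past and on the rewards and costs of episode $t$, then $\E_t[\I_t]=q_t$.

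\subsection{Baseline for the Stochastic Setting}

Let $q^*$ maximize $\sum_t r_t^\top q$ over $\{q\in\Delta(M):\bar g_i^\top q\le0\ \forall i\}$. This set is assumed nonempty, but it need not contain a strictly feasible point. The \emph{regret} is $R_T:=\sum_{t=1}^T r_t^\top(q^*-q_t)$.

\subsection{Baseline for the Adversarial Setting}

The feasibility margin is
\[
\rho:=\max_{q\in\Delta(M)}\ \min_{z:\,q(z)>0}\ \min_{t\in[T],\,i\in[m]}\ -g_{t,i}(z),
\]
and $q^\diamond$ denotes a maximizer. As in \citet{source}, $\rho\in[0,1]$. It is unknown and may be zero. With $\alpha:=\rho/(1+\rho)$, the \emph{$\alpha$-regret} is
\[
\alpha\text{-}R_T:=\alpha\max_{q\in\Delta(M)}\sum_{t=1}^T r_t^\top q-\sum_{t=1}^T r_t^\top q_t .
\]

\subsection{Constraint Violation}

The \emph{violation} and, in the stochastic setting, the \emph{positive violation} are
\[
V_t:=\max_{i\in[m]}\sum_{\tau\le t}g_{\tau,i}^\top q_\tau,\qquad
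\cV_t:=\max_{i\in[m]}\sum_{\tau\le t}\big[\bar g_i^\top q_\tau\big]^+ .
\]

\section{Algorithm}

Fix $\delta\in(0,1)$ and set
\[
\lambda:=\ln\tfrac{T|X||A|}{\delta},\quad
\Lambda:=\ln\tfrac{2mT|X||A|}{\delta},\quad
\sigma:=\sqrt{2\Lambda}\ge1,\quad
\kappa:=\ln\tfrac{L|X||A|}{\delta},\quad
\eta:=\sqrt{\tfrac{L\kappa}{T|X||A|}} .
\]
We write $\vee$ and $\wedge$ for maximum and minimum. We will use two elementary bounds, the second by Cauchy--Schwarz:
\begin{equation}\label{eq:sums}
\sum_{j=0}^{n-1}\frac1{\sqrt{1\vee j}}\le2\sqrt n,\qquad
\sigma\sum_{z}\sqrt{N_t(z)}\le\sigma\sqrt{|X||A|Lt}\le U_t .
\end{equation}
Algorithm~\ref{alg} is \texttt{WC-OPS} with a different Line~\ref{line:cost}.

\begin{algorithm}[h]
\caption{Policy search with interval-based cost estimates}
\label{alg}
\begin{algorithmic}[1]
\State Let $\hq_1$ be uniform on $X_k\times A\times X_{k+1}$ for each $k$
\For{$t=1,\dots,T$}
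\State Play $\pi_t:=\pi^{\hq_t}$ and form the loss estimate $\hl_t$ by~\eqref{eq:loss}
\State Update the cost estimates $c_{t,i}$ by~\eqref{eq:rule}\label{line:cost}
\State Update $\cP_t$ and $\hD_t$ by~\eqref{eq:conf} and~\eqref{eq:set}
\State $\hq_{t+1}\gets\argmin_{q\in\hD_t}\ \eta\,\hl_t^\top q+B(q\|\hq_t)$\label{line:omd}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Transition and Loss Estimation}

Let $\bar P_t$ be the empirical transition function after $t$ episodes. As in \citet{rm}, $\cP_t$ consists of the transition functions $P'$ such that, for every $k$ and every $z\in X_k\times A$ visited so far,
\begin{equation}\label{eq:conf}
\sum_{x'}|P'(x'|z)-\bar P_t(x'|z)|\le\epsilon_t(z):=\sqrt{\frac{2|X_{k+1}|\lambda}{1\vee N_t(z)}} .
\end{equation}
The loss $\ell_t:=1-r_t$ is estimated with implicit exploration~\citep{neu} and upper occupancy bounds~\citep{jin}:
\begin{equation}\label{eq:loss}
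\hl_t(z):=\frac{\ell_t(z)\I_t(z)}{u_t(z)+\eta},\qquad u_t(z):=\max_{P'\in\cP_{t-1}}q^{P',\pi_t}(z).
\end{equation}

\subsection{Cost Estimation}

Fix a pair $z$ and a constraint $i$. Let $y_1,y_2,\dots$ be the costs observed at the successive visits to $z$, and let $\bar y_n$ be the mean of the first $n$. Starting from $J_0:=[-1,1]$, define
\begin{equation}\label{eq:rule}
J_n:=J_{n-1}\cap\Big[\bar y_n-\frac{\sigma}{\sqrt n},\ \bar y_n+\frac{\sigma}{\sqrt n}\Big],
\qquad
\varphi_n:=\begin{cases}\min J_n&\text{if }J_n\ne\emptyset,\\ y_n&\text{if }J_n=\emptyset.\end{cases}
\end{equation}
The estimate after $t\ge0$ episodes is $c_{t,i}(z):=\varphi_{N_t(z)}\in[-1,1]$. The first two claims below say that it is never too high. The third says that it is not too low on average, whatever the data.

\begin{proposition}\label{prop:scalar}
For every sequence $y_1,y_2,\dots\in[-1,1]$ and every $n\ge0$:
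\begin{enumerate}
\item[(i)] $\varphi_n\le\mu$ for all $\mu\in J_n$;
\item[(ii)] $\varphi_n\le\max\{-1,y_1,\dots,y_n\}$;
\item[(iii)] $\sum_{j=1}^n(y_j-\varphi_{j-1})\le7\sigma\sqrt n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Claim (i) is the definition. Claim (ii) holds because $\varphi_n$ equals $-1$, or $y_n$, or $\bar y_j-\sigma/\sqrt j$ for some $j\le n$.

For (iii), let $n\ge1$, let $k\le n$ be the last index with $J_k\ne\emptyset$, and pick $\mu\in J_k$. Note that $k\ge1$, since $y_1\in J_1$. For $j\le k$, both $\mu$ and $\varphi_{j-1}$ lie in $J_{j-1}$, which has length at most $2\sigma/\sqrt{1\vee(j-1)}$. By~\eqref{eq:sums},
\begin{equation}\label{eq:phase}
\sum_{j\le k}(y_j-\varphi_{j-1})=k(\bar y_k-\mu)+\sum_{j\le k}(\mu-\varphi_{j-1})\le\sigma\sqrt k+4\sigma\sqrt k .
\end{equation}
For $j>k$ we have $y_j=\varphi_j$, so the remaining terms telescope to $\varphi_n-\varphi_k\le2\le2\sigma\sqrt n$.
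\end{proof}

Summing (iii) over all pairs and using~\eqref{eq:sums}, we obtain, on every run and in both settings,
\begin{equation}\label{eq:D}
D_{t,i}:=\sum_{\tau\le t}(g_{\tau,i}-c_{\tau-1,i})^\top\I_\tau\ \le\ 7U_t\qquad\forall t\in[T],\ i\in[m].
\end{equation}

\subsection{Decision Space and Optimization Update}

Let $\Delta(\cP_t)$ be the set of occupancy measures with transitions in $\cP_t$. It is the polytope of nonnegative unit flows from $x_0$ to $x_L$ with $\sum_{x'}|q(z,x')-\bar P_t(x'|z)q(z)|\le\epsilon_t(z)q(z)$ at all visited pairs. Each of its points $q$ equals $q^{P',\pi^q}$ for some $P'\in\cP_t$~\citep{rm}. The decision space is
\begin{equation}\label{eq:set}
\hD_t:=\{q\in\Delta(\cP_t):\ c_{t,i}^\top q\le0\ \ \forall i\in[m]\}.
\end{equation}
Since $c_{0,i}\equiv-1$, we have $\hq_1\in\hD_0$. Line~\ref{line:omd} uses the divergence $B(q\|w):=\sum(q\ln\frac qw-q+w)$, summed over triples $(x,a,x')$. If no point of $\hD_t$ has a finite objective, we let $\hq_{t+1}$ be any point of $\Delta(\cP_t)$. With high probability this fallback is never used.

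\begin{remark}[Comparison with \texttt{WC-OPS}]
\texttt{WC-OPS} departs from the empirical mean when the learner's violation is large. To show that its estimates are optimistic, one must therefore bound the violation at the same time. Rule~\eqref{eq:rule} departs from confidence bounds only when they contradict each other. For stochastic costs, Hoeffding's inequality alone excludes this. For adversarial costs, any point of $J_k$ can play the role of the mean for as long as such a point exists.
\end{remark}

\section{Theoretical Results}\label{sec:results}

Mirror descent has small regret against every point that stays in the decision space (Lemma~\ref{lem:regret}). If such a point exists, the violation is at most $\max_iD_{t,i}$ plus sampling and transition errors (Lemma~\ref{lem:violation}). In view of~\eqref{eq:D}, it remains to exhibit a good point in each setting.

\subsection{Stochastic Setting}

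Here the point is $q^*$.

\begin{lemma}\label{lem:stoch}
In the stochastic setting, with probability at least $1-\delta$, the mean $\bar g_i(z)$ lies in every interval $J_n$ built for $(z,i)$, for all $z$ and $i$. On this event, $c_{t,i}\le\bar g_i$ for all $t$ and $i$, and $q^*\in\hD_t$ whenever $P\in\cP_t$.
\end{lemma}

\begin{proof}
Given the past, the trajectory of an episode is independent of its costs. So the observations for $(z,i)$ are an initial segment of an i.i.d.\ sequence. By Hoeffding's inequality, $|\bar y_n-\bar g_i(z)|>\sigma/\sqrt n$ has probability at most $2e^{-\Lambda}$. Take a union bound over $z$, $i$ and $n\le T$. Proposition~\ref{prop:scalar}(i) then gives $c_{t,i}\le\bar g_i$, and so $c_{t,i}^\top q^*\le0$.
\end{proof}

\begin{theorem}\label{thm:stoch}
In the stochastic setting, with probability at least $1-8\delta$, Algorithm~\ref{alg} satisfies
\[
R_T\le12|X|^2\sqrt{2T|A|\ln\tfrac{T|X|^2|A|}{\delta}},\qquad
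V_t\vee\cV_t\le14L|X|\sqrt{2t|A|\ln\tfrac{2mT|X||A|}{\delta}}\quad\forall t\in[T].
\]
\end{theorem}

Positive violation needs no additional idea. The increments of $D_{t,i}$ have conditional means $(\bar g_i-c_{\tau-1,i})^\top q_\tau$, which are nonnegative by Lemma~\ref{lem:stoch}. Hence~\eqref{eq:D} already controls a sum in which nothing cancels.

\subsection{Adversarial Setting}

Here the point is a mixture of $q^\diamond$ and the unconstrained optimum, as in \citet{bernasconi} and \citet{source}.

\begin{lemma}\label{lem:adv}
In the adversarial setting, $(1-\alpha)q^\diamond+\alpha q\in\hD_t$ for all $q\in\Delta(M)$ whenever $P\in\cP_t$.
\end{lemma}

\begin{proof}
The mixture lies in $\Delta(M)\subseteq\Delta(\cP_t)$. By Proposition~\ref{prop:scalar}(ii), $c_{t,i}\le-\rho$ on the support of $q^\diamond$. Hence $c_{t,i}^\top((1-\alpha)q^\diamond+\alpha q)\le-(1-\alpha)\rho L+\alpha L=0$.
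\end{proof}

\begin{theorem}\label{thm:adv}
In the adversarial setting, with probability at least $1-6\delta$, Algorithm~\ref{alg} satisfies
\[
\alpha\text{-}R_T\le12|X|^2\sqrt{2T|A|\ln\tfrac{T|X|^2|A|}{\delta}},\qquad
V_t\le14L|X|\sqrt{2t|A|\ln\tfrac{2mT|X||A|}{\delta}}\quad\forall t\in[T].
\]
\end{theorem}

Appendix~\ref{app:proofs} completes the proofs of both theorems.

\appendix

\section{Additional Related Works}\label{app:related}

\paragraph{Online learning in MDPs.}
Entropic mirror descent on occupancy measures is due to \citet{zn}. It was extended to unknown transitions by \citet{rm}, and to unknown transitions with bandit feedback by \citet{jin}. Lemmas~\ref{lem:trans} and~\ref{lem:regret} are condensed versions of their arguments. They use the $\ell_1$ deviation argument of \citet{weissman} and the exponential-moment argument of \citet{neu}.

\paragraph{Online learning with constraints.}
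\citet{bernasconi} introduced the use of moving optimistic sets for both regimes. They also bounded violation by telescoping the residuals of an estimator; repeating the last observation is the case of learning rate one. Testing for stochasticity and then switching is a familiar device~\citep{bs}. So is intersecting confidence intervals, in sequential analysis~\citep{dr} and in adaptive estimation~\citep{gn}. Our contribution is to combine these ideas, one coordinate at a time, in rule~\eqref{eq:rule} and Proposition~\ref{prop:scalar}. More recently, \citet{truly} gave bandit bounds that scale with the non-stationarity of the constraints, and \citet{yuoco} avoided Slater's condition in online convex optimization by regularizing the dual update.

\paragraph{Online learning in CMDPs.}
\citet{hard} obtained sublinear regret and positive violation for adversarial rewards and stochastic costs. \citet{yulinear} treat linear CMDPs with adversarial costs and no Slater's condition, under full-information feedback.

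\section{Omitted Proofs of Section~\ref{sec:results}}\label{app:proofs}

We use two classical facts.

\emph{Azuma--Hoeffding}~\citep{hoeffding}. Let $Y_1,\dots,Y_t\in[-b,b]$ be adapted to a filtration $(\mathcal F_\tau)$. Then $\sum_{\tau\le t}(\E[Y_\tau|\mathcal F_{\tau-1}]-Y_\tau)\le b\sqrt{2t\theta}$ with probability at least $1-e^{-\theta}$.

\emph{Pythagorean inequality}~\citep{csiszar}. Let $K$ be a compact convex set of nonnegative vectors of equal mass, and let $B(\cdot\|w)$ be finite somewhere on $K$. Then its minimizer $p$ over $K$ satisfies $B(q\|p)\le B(q\|w)$ for all $q\in K$.

The three lemmas below hold for any estimates $c_{t,i}\in[-1,1]^Z$ computed from the first $t$ episodes, with $c_{0,i}\equiv-1$.

\subsection{Results on the Transitions}

\begin{lemma}\label{lem:trans}
There is an event $\cE$ of probability at least $1-3\delta$ on which, for all $t\le T$, we have $P\in\cP_t$ and
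\[
\sum_{\tau\le t}\|\hq_\tau-q_\tau\|_1\le6L|X|\sqrt{2t|A|\lambda}\le6U_t,\qquad
\sum_{\tau\le t}\|u_\tau-q_\tau\|_1\le3|X|^2\sqrt{2t|A|\lambda}.
\]
\end{lemma}

\begin{proof}
Fix $z\in X_k\times A$ and a number of visits $n$, and let $d=|X_{k+1}|$. The $\ell_1$ error of the empirical transition is its largest inner product with one of $2^d$ sign vectors. By Hoeffding's inequality, it exceeds $\sqrt{2d\lambda/n}$ with probability at most $(2e^{-\lambda})^d\le2e^{-\lambda}$. So, with probability at least $1-2\delta$, $P\in\cP_t$ for all $t$. Assume this.

Let $P'\in\cP_{\tau-1}$. The total variation distance between $P'(\cdot|z)$ and $P(\cdot|z)$ is at most $\xi_\tau(z):=1\wedge\epsilon_{\tau-1}(z)$, which equals $1$ at unvisited pairs. Run $\pi_\tau$ under $P$ and under $P'$, with equal actions and maximally coupled transitions for as long as the states agree. The two runs separate with probability at most $e_\tau:=\xi_\tau^\top q_\tau$. Therefore
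\[
\|q^{P',\pi_\tau}-q_\tau\|_1\le2Le_\tau,\qquad
|q^{P',\pi_\tau}(x,a)-q_\tau(x,a)|\le e_\tau\,\pi_\tau(a|x).
\]
As $P'$ was arbitrary, $\|\hq_\tau-q_\tau\|_1\le2Le_\tau$ and $\|u_\tau-q_\tau\|_1\le|X|e_\tau$. By~\eqref{eq:sums} and Cauchy--Schwarz,
\[
\sum_{\tau\le t}\xi_\tau^\top\I_\tau
\le\sum_{k<L}\sum_{z\in X_k\times A}2\sqrt{2|X_{k+1}|\lambda N_t(z)}
\le2\sqrt{2t|A|\lambda}\sum_{k<L}\sqrt{|X_k||X_{k+1}|}
\le2|X|\sqrt{2t|A|\lambda}.
\]
By Azuma--Hoeffding, with probability at least $1-\delta$, $\sum_{\tau\le t}e_\tau$ exceeds the left side by at most $L\sqrt{2t\lambda}$ for all $t$. Thus $\sum_{\tau\le t}e_\tau\le3|X|\sqrt{2t|A|\lambda}$.
\end{proof}

\subsection{Results on the Optimization Update}

Let $w_t(z,x'):=\hq_t(z,x')e^{-\eta\hl_t(z)}$. The objective in Line~\ref{line:omd} differs from $B(q\|w_t)$ by a constant. So, if $q\in\hD_t$ and $B(q\|\hq_t)<\infty$, the fallback is not used in episode $t$, and
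\begin{equation}\label{eq:step}
B(q\|\hq_{t+1})\le B(q\|w_t)=B(q\|\hq_t)+\eta\,\hl_t^\top q-\sum_z\hq_t(z)\big(1-e^{-\eta\hl_t(z)}\big)<\infty.
\end{equation}
Initially $B(q\|\hq_1)\le L\ln(|X|^2|A|)\le2L\kappa$. By induction, if $\hD_0,\dots,\hD_{t-1}$ have a common point, then $\hq_\tau\in\hD_{\tau-1}$ for all $\tau\le t$. In that case $c_{\tau-1,i}^\top\hq_\tau\le0$, and hence
\begin{equation}\label{eq:feas}
c_{\tau-1,i}^\top q_\tau\le\|\hq_\tau-q_\tau\|_1\qquad\forall\tau\le t,\ i\in[m].
\end{equation}

\begin{lemma}\label{lem:regret}
On $\cE$, outside an event of probability $2\delta$, every $q\in\bigcap_{t\le T}\hD_t$ satisfies $\sum_t r_t^\top(q-q_t)\le12W$.
\end{lemma}

\begin{proof}
Let $f_t(z):=\hq_t(z)\ell_t(z)/(u_t(z)+2\eta)$. It lies in $[0,1]$ because $\hq_t\le u_t$. Since $1-e^{-v}\ge v/(1+v)$ for $v\ge0$, the last sum in~\eqref{eq:step} is at least $\eta f_t^\top\I_t$. Telescoping gives
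\begin{equation}\label{eq:a}
\sum_tf_t^\top\I_t\le\sum_t\hl_t^\top q+\frac{2L\kappa}{\eta}.
\end{equation}

We first bound the right side. Fix $z$ and an episode with $P\in\cP_{t-1}$, so that $q_t(z)\le u_t(z)$. If $u_t(z)>0$, then $v:=\eta\ell_t(z)/(u_t(z)+\eta)<1$ satisfies $e^v-1\le v/(1-v)\le\eta\ell_t(z)/u_t(z)$. Hence
\[
\E_t\big[e^{\eta\hl_t(z)}\big]=1+q_t(z)(e^v-1)\le e^{\eta\ell_t(z)},
\]
which is also true if $u_t(z)=0$. So $\exp(\eta\sum_t(\hl_t(z)-\ell_t(z)))$, with the sum over such episodes, has expectation at most $1$. Apply Markov's inequality and a union bound over $z$. On $\cE$, outside an event of probability $\delta$, we get $\sum_t(\hl_t(z)-\ell_t(z))\le\kappa/\eta$ for all $z$, and therefore
\begin{equation}\label{eq:b}
\sum_t\hl_t^\top q\le\sum_t\ell_t^\top q+\frac{L\kappa}{\eta}.
\end{equation}

For the left side, the identity $\ell_t^\top\hq_t=\sum_zf_t(z)(u_t(z)+2\eta)$ gives
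\begin{equation}\label{eq:c}
\ell_t^\top q_t\le f_t^\top q_t+\|\hq_t-q_t\|_1+\|u_t-q_t\|_1+2\eta|X||A| .
\end{equation}
Also, $\sum_tf_t^\top(q_t-\I_t)\le L\sqrt{2T\lambda}\le W$ with probability at least $1-\delta$. Combine this with \eqref{eq:a}--\eqref{eq:c} and Lemma~\ref{lem:trans}. Using $L\le|X|$ and $|X|\ge2$,
\[
\sum_t\ell_t^\top(q_t-q)\le W+6W+3W+\frac{3L\kappa}{\eta}+2\eta|X||A|T=10W+5\sqrt{L|X||A|T\kappa}\le12W .
\]
Finally, $\ell_t^\top(q_t-q)=r_t^\top(q-q_t)$, since $q$ and $q_t$ have equal mass.
\end{proof}

\subsection{Violation Bound}

\begin{lemma}\label{lem:violation}
On $\cE$, outside an event of probability $\delta$, if $\bigcap_{t\le T}\hD_t\ne\emptyset$ then $V_t\le\max_iD_{t,i}+7U_t$ for all $t$. In the stochastic setting, outside a further event of probability $\delta$, the same bound holds for $\cV_t$ if in addition $c_{t,i}\le\bar g_i$ for all $t$ and $i$.
\end{lemma}

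\begin{proof}
The increments of $D_{t,i}$ lie in $[-2L,2L]$, and $2L\sqrt{2t\Lambda}\le U_t$. By Azuma--Hoeffding and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:azuma}
\sum_{\tau\le t}(g_{\tau,i}-c_{\tau-1,i})^\top q_\tau\le D_{t,i}+U_t\qquad\forall t,i.
\end{equation}
Adding~\eqref{eq:feas}, whose right sides sum to at most $6U_t$, proves the first claim.

In the stochastic setting, condition instead on the first $\tau-1$ episodes only. The same argument gives~\eqref{eq:azuma} with $\bar g_i$ in place of $g_{\tau,i}$. By~\eqref{eq:feas},
\[
\bar g_i^\top q_\tau\le(\bar g_i-c_{\tau-1,i})^\top q_\tau+\|\hq_\tau-q_\tau\|_1 .
\]
The right side is nonnegative, so it also bounds $[\bar g_i^\top q_\tau]^+$. Summing over $\tau\le t$ proves the second claim.
\end{proof}

\subsection{Final Results}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
The events of Lemmas~\ref{lem:stoch}, \ref{lem:trans}, \ref{lem:regret} and~\ref{lem:violation} hold together with probability at least $1-(1+3+2+2)\delta$. On them, $q^*$ lies in every $\hD_t$ and $c_{t,i}\le\bar g_i$. Lemma~\ref{lem:regret} gives $R_T\le12W$. Lemma~\ref{lem:violation} and~\eqref{eq:D} give $V_t\vee\cV_t\le14U_t$.
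\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
The events of Lemmas~\ref{lem:trans}, \ref{lem:regret} and~\ref{lem:violation} hold together with probability at least $1-(3+2+1)\delta$. Let $q^\dagger$ maximize $\sum_tr_t^\top q$ over $\Delta(M)$. By Lemma~\ref{lem:adv}, $q:=(1-\alpha)q^\diamond+\alpha q^\dagger$ lies in every $\hD_t$. Rewards are nonnegative, so $r_t^\top q\ge\alpha r_t^\top q^\dagger$, and Lemma~\ref{lem:regret} gives $\alpha\text{-}R_T\le12W$. Lemma~\ref{lem:violation} and~\eqref{eq:D} give $V_t\le14U_t$.
\end{proof}

\section{The Original Weighted Estimator}\label{app:original}

The lemmas of Appendix~\ref{app:proofs} also cover \texttt{WC-OPS} itself. Its feedback loop must now be analyzed, and for this we shorten the two threshold arguments of \citet{bernasconi} and \citet{source}. Let
\[
S_{t,i}:=\sum_{\tau\le t}g_{\tau,i}^\top\I_\tau,\qquad \cC_t:=21U'_t,\qquad \Gamma_{t,i}:=[S_{t,i}-\cC_t]^+\wedge\cC_t .
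\]
Start from $\hg_{0,i}=c_{0,i}\equiv-1$. If $z$ is visited in episode $t$, set $\beta:=1\wedge\frac{1+\Gamma_{t,i}}{N_t(z)}$ and
\begin{equation}\label{eq:wc}
\hg_{t,i}(z):=(1-\beta)\,\hg_{t-1,i}(z)+\beta\,g_{t,i}(z),\qquad
c_{t,i}(z):=(-1)\vee\Big(\hg_{t,i}(z)-\frac{\sigma}{\sqrt{N_t(z)}}\Big).
\end{equation}
Other entries are unchanged. Algorithm~\ref{alg} with~\eqref{eq:wc} in Line~\ref{line:cost} is \texttt{WC-OPS}, read with three conventions.
\begin{itemize}
\item The rate $\beta$ is capped at $1$. The printed rate can exceed $1$, whereas the original proofs use that $\hg$ is a convex combination of observations.
\item The optimistic cost is truncated at $-1$. The printed bonus is infinite at unvisited pairs, so any estimated mass on an unreachable state would satisfy every constraint.
\item The transition sets are the $\ell_1$ balls of \citet{rm}, whose lemmas the original proofs invoke.
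\end{itemize}

\begin{theorem}
Run Algorithm~\ref{alg} with estimator~\eqref{eq:wc}. In the stochastic setting, with probability at least $1-9\delta$, $R_T\le12W$ and $V_t\vee\cV_t\le12U_t$ for all $t$. In the adversarial setting, with probability at least $1-7\delta$, $\alpha\text{-}R_T\le12W$ and $V_t\le57U'_t$ for all $t$.
\end{theorem}

\begin{proof}
Work on the events of Appendix~\ref{app:proofs} and, in the stochastic setting, on the Hoeffding event of Lemma~\ref{lem:stoch}. At the price of another $\delta$, Azuma--Hoeffding gives
\begin{equation}\label{eq:extra}
\Big|\sum_{\tau\le t}c_{\tau-1,i}^\top(\I_\tau-q_\tau)\Big|\le U_t\qquad\forall t,i.
\end{equation}
Define $D_{t,i}$ by the sum in~\eqref{eq:D}. If $\hD_0,\dots,\hD_{t-1}$ have a common point, then \eqref{eq:feas}, \eqref{eq:extra} and Lemma~\ref{lem:trans} yield
\begin{equation}\label{eq:window}
S_{t,i}-S_{s,i}\le D_{t,i}-D_{s,i}+8U_t\qquad(0\le s\le t).
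\end{equation}

\emph{Stochastic setting.} Suppose that $\Gamma_{\tau,i}=0$ for all $\tau<t$ and all $i$. For these $\tau$, the estimate $\hg_{\tau,i}$ is the empirical mean at every visited pair, so $0\le\bar g_i-c_{\tau,i}\le2\sigma/\sqrt{1\vee N_\tau}$. Hence $q^*\in\hD_\tau$, and computation~\eqref{eq:phase} with $\mu=\bar g_i(z)$, summed over $z$, gives $D_{t,i}\le5U_t$. By~\eqref{eq:window}, $S_{t,i}\le13U_t\le\cC_t$, so $\Gamma_{t,i}=0$. By induction these facts hold for all $t$, and Lemmas~\ref{lem:regret} and~\ref{lem:violation} give the claims.

\emph{Adversarial setting.} At visited pairs $\hg_{t,i}$ is a convex combination of observations. So the estimates satisfy Proposition~\ref{prop:scalar}(ii), and Lemma~\ref{lem:adv} and the regret bound follow as before.

Fix $t$ and $i$, and let $s\in\{0,\dots,t\}$ be the last index with $S_{s,i}\le2\cC_s$. Then $\Gamma_{\tau,i}=\cC_\tau$ for $\tau\in(s,t]$. Fix $z$ and let $\tau_n\ge n$ be the episode of its $n$-th visit. Put
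\[
v_n:=1+\hg_{\tau_n,i}(z)\in[0,2],\qquad a_n:=1\vee\frac{n}{1+\cC_{\tau_n}},\qquad v_0:=0,\quad a_0:=1 .
\]
Since $\cC_{\tau_n}$ is increasing and at least $21\sqrt n$, we have $a_n\le\sqrt n$ and $a_n-a_{n-1}\le1/(21\sqrt n)$ for $n\ge1$. If $\tau_n\in(s,t]$, the rate used at that visit is $1/a_n$, so
\[
g_{\tau_n,i}(z)-\hg_{\tau_n-1,i}(z)=a_n(v_n-v_{n-1})\le a_nv_n-a_{n-1}v_{n-1}+\frac{2}{21\sqrt n}.
\]
Over the visits in $(s,t]$, these terms sum to at most $3\sqrt{N_t(z)}$. Replacing $\hg$ by $c$ adds at most $2\sigma\sqrt{N_t(z)}$. By~\eqref{eq:sums}, $D_{t,i}-D_{s,i}\le5U_t$, and~\eqref{eq:window} gives $S_{t,i}\le2\cC_t+13U_t$. Finally, \eqref{eq:azuma} and~\eqref{eq:extra} give $\sum_{\tau\le t}g_{\tau,i}^\top q_\tau\le S_{t,i}+2U_t\le57U'_t$.
\end{proof}

\end{document}
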